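# Generalization of ERM in Arbitrary Geometry: How Much Can Convexity Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing the expectation of a random convex 1-Lipschitz loss over a set $K$ of diameter at most 1 in a normed space. Feldman (2016) showed that on $\ell_p$ balls, at constant accuracy, empirical risk minimization (ERM) needs as many samples as it would without convexity. We ask whether this remains true for an arbitrary set and an arbitrary norm. Without convexity the sample complexity is governed by the metric entropy of $K$. Let $H$ be this entropy at a constant scale.

We prove that, in every geometry, ERM with convex losses needs $H^{1-O(\epsilon)}$ samples to reach a fixed accuracy $\epsilon$, and $H/\mathrm{polylog}\,H$ samples once $\epsilon$ is of order $1/\log H$. These bounds do not involve the dimension. They determine the worst-case excess risk of ERM on every convex domain, for every norm, up to logarithmic factors in the sample size.

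We also show that convexity can help. We construct feasible sets on which $H^{1-\Omega(\epsilon)}$ samples suffice, so the optimal exponent is $1-\Theta(\epsilon)$. A polynomial saving, with a smaller gain in the exponent, occurs on convex domains as well.

## 1 Introduction

Many problems in learning and stochastic programming ask for a point of a set $K\subset\mathbb R^d$ that nearly minimizes $F_D(x)=\mathbb E_{\mathbf f\sim D}[\mathbf f(x)]$, given $n$ independent samples from $D$. The default method, empirical risk minimization (ERM), minimizes the average of the sampled losses. Its sample complexity is the number of samples after which every empirical minimizer is likely to be $\epsilon$-optimal, whatever $D$ is.

If the losses are only assumed to be Lipschitz, this number is essentially the metric entropy of $K$. One might expect convex losses to be much easier. Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS09] showed that ERM with convex losses still needs a number of samples that grows with $d$. Feldman [Fel16] proved a lower bound of $\Omega(d)$ for every $\ell_p$ ball, matching the entropy of the ball. He concluded that convexity brings ERM no benefit in the worst case.

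Later work refined this picture. Carmon, Livni and Yehudayoff [CLY23] showed that, on the unit ball of any norm, $\tilde O(d/\epsilon)$ samples suffice in addition to those needed for linear losses. Burla and Livni [BL26] gave instances on which all empirical minimizers fail. Cheng, Zheng, Molinaro and Basu [CZMB26] studied integer feasible sets.

These works measure the domain by its dimension, which is appropriate when $K$ is a ball of the norm that defines the Lipschitz condition. Often it is not. The domain may be a set of sparse vectors, or a class of functions under the uniform norm, and its entropy may be far below $d$. Does Feldman's conclusion hold for each such domain separately?

The obstacle is geometric. His construction needs many points, each far from the *convex hull* of the others. Entropy only supplies points that are far from *each other*. In Euclidean space one passes from the second kind of set to the first by restricting to a thin spherical shell. For norms such as $\ell_1$ and $\ell_\infty$ this argument is unavailable.

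### 1.1 Overview of Results

Let $H(K,\rho)$ be the logarithm of the largest size of a $\rho$-separated subset of $K$. Let $n_{\rm cvx}(K,\epsilon)$ and $n_{\rm lip}(K,\epsilon)$ be the sample complexities of ERM for convex and for arbitrary 1-Lipschitz losses.

**Lower bound in every geometry:** For fixed $\rho$ and $\epsilon\le\rho/64$, every $K$ and every norm satisfy
$$n_{\rm cvx}(K,\epsilon)=\Omega\big(H(K,\rho)^{1-64\epsilon/\rho}\big),$$
where the implied constant depends only on $\rho$ and $\epsilon$ (Thm. 3.4). This follows from a dimension-free statement of Erdős–Szekeres type: every separated set contains a large subset in convex position with a margin.

To prove it, we show that if no such subset exists, then any random point of $K$ has a nearly unbiased copy that carries little information about it. Composing $h$ such copies adds up their biases. After suitable conditioning, however, it shrinks the information geometrically. Eventually the copy is almost independent of the original and still nearly unbiased, which is impossible for a separated set.

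**Dependence on accuracy:** For convex $K$, we deduce that the worst-case expected excess risk of ERM is
$$R_n(K)+\sup_{0<\rho\le1}\rho\cdot\min\{1,H(K,\rho)/n\}$$
up to factors polylogarithmic in $n$ (Thm. 3.5). Here $R_n(K)$ is the Rademacher complexity of linear losses. For a ball the second term is of order $\min\{1,d/n\}$, in agreement with [Fel16, CLY23].

**Convexity can help:** We construct finite sets with arbitrarily large $H=H(K,1)$ for which
$$n_{\rm lip}(K,1/2)\ge H-1\qquad\text{and}\qquad n_{\rm cvx}(K,\epsilon)=O\big(\epsilon^{-4}H^{1-\epsilon/900}\big).$$
Thus the exponent $1-\Theta(\epsilon)$ is optimal. We also construct polytopes with the same behavior and exponent $1-2^{-O(1/\epsilon)}$ (Thm. 4.3). On these domains, convex losses at an arbitrarily small fixed error need polynomially fewer samples than general losses at error $1/2$. For convex domains we do not determine how the best exponent depends on $\epsilon$.

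**Related work in convex geometry:** Packings in convex position appear implicitly in work of Bourgain, Pajor, Szarek and Tomczak-Jaegermann [BPST89]. They were defined by Artstein, Milman, Szarek and Tomczak-Jaegermann [AMST04], who mainly study an ordered version and mention the more restrictive unordered version that we need.

The ordered version is comparable to ordinary packing in K-convex spaces [AMST04, Thm. 4]. For general norms and symmetric convex domains of bounded diameter, the comparison from [BPST89] loses a factor $\log d$ in both scale and entropy (see [Mil07, Cor. 2.4]). At constant scale, Thm. 3.4 replaces $\log d$ by $\log H$. This is never larger by more than a constant factor and can be arbitrarily smaller. The theorem also covers the unordered version, arbitrary sets, and a constant loss in scale.

The recent disproof of Pietsch's entropy duality conjecture [OAI26], combined with [AMST04, Thm. 2], already shows that the two kinds of packing are not equivalent up to constants. Credit for that qualitative phenomenon belongs there, and we claim no novelty for the device of coordinates that vary slowly over many scales. Our examples are proved from scratch.

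## 2 Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and a nonempty compact set $K$ of diameter at most 1. We assume that $K$ is convex only where stated. Other diameters and Lipschitz constants reduce to this case by scaling.

Losses are 1-Lipschitz functions on $\mathbb R^d$. To avoid measurability questions, distributions over losses have finite support. Random variables are written in bold, logarithms are natural, and $c,C$ denote positive absolute constants.

For $S=(f^1,\dots,f^n)$ put $F_S=\frac1n\sum_i f^i$ and
$$\mathrm{Exc}(S)=\max\{F_D(x)-\min_K F_D\;:\;x\text{ minimizes }F_S\text{ over }K\}.$$
We define $n_{\rm cvx}(K,\epsilon)$ as the least $n_0\ge1$ such that $\Pr_{\mathbf S\sim D^n}[\mathrm{Exc}(\mathbf S)\ge\epsilon]\le1/2$ for all $n\ge n_0$ and all $D$ supported on convex losses. Dropping convexity gives $n_{\rm lip}(K,\epsilon)$. We write $\mathcal E_n(K)$ for the supremum of $\mathbb E[\mathrm{Exc}(\mathbf S)]$ over distributions on convex losses.

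A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. Points $x_1,\dots,x_M$ are *$\gamma$-convexly independent* if there are $g_1,\dots,g_M$ with $\|g_i\|_*\le1$ and
$$\langle g_i,x_i-x_j\rangle\ge\gamma\qquad\text{for all }j\ne i. \tag{1}$$
Equivalently, each point is at distance at least $\gamma$ from the convex hull of the others. Let $M(K,\gamma)$ be the largest size of such a subset of $K$.

We use standard facts about mutual information $I(\cdot\,;\cdot)$: the chain rule, data processing, and the inequalities of Pinsker and Fano. We also use the following two results.

- **Gallai–Milgram theorem** [GM60]. If every independent set of a finite directed graph has at most $M$ vertices, then the vertices can be partitioned into at most $M$ directed paths.
- **Information bound** [RZ16, XR17]. Suppose that for every fixed $y$ the variable $\phi(\boldsymbol\sigma,y)$ is centered and subgaussian with variance proxy $s^2$. Then $\mathbb E[\phi(\boldsymbol\sigma,\mathbf y)]\le\sqrt{2s^2I(\boldsymbol\sigma;\mathbf y)}$.

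## 3 Lower Bounds for Arbitrary Domains

For comparison we first record the bounds for losses that need not be convex:
$$H(K,2\epsilon)-1\;\le\;n_{\rm lip}(K,\epsilon)\;\le\;C\,\frac{1+H(K,\epsilon/8)}{\epsilon^2}\qquad(0<\epsilon\le1/2). \tag{2}$$
The upper bound is Hoeffding's inequality on a net. The lower bound is verified after Lemma 3.1.

### 3.1 Basic construction

The hard distribution is that of [Fel16], written for a general convexly independent set.

**Lemma 3.1.** *Let $M=M(K,\gamma)\ge2$, $\alpha\in(0,1/2]$ and $n\le\ln(M-1)/(2\alpha)$. There is a distribution $D$ on convex losses such that $\Pr_{\mathbf S\sim D^n}[\mathrm{Exc}(\mathbf S)\ge\alpha\gamma]>1/2$.*

*Proof.* Take $x_i,g_i$ as in (1). For $V\subseteq\{2,\dots,M\}$ define the convex 1-Lipschitz function
$$f_V(x)=\max\Big\{0,\ \max_{i\in V}\big(\gamma+\langle g_i,x-x_i\rangle\big)\Big\}.$$
By (1), $f_V(x_i)$ equals $\gamma$ if $i\in V$ and equals $0$ otherwise. Include each index in $\mathbf V$ independently with probability $\alpha$. Then $\min_KF_D=F_D(x_1)=0$, and $F_D(x_i)=\alpha\gamma$ for $i\ge2$.

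If some $i\ge2$ lies in none of the sampled sets, then $x_i$ is an empirical minimizer. The probability that no such $i$ exists is
$$\big(1-(1-\alpha)^n\big)^{M-1}\le\exp\big(-(M-1)e^{-2\alpha n}\big)\le 1/e.\qquad\square$$

If $\langle g_i,x-x_i\rangle$ is replaced by $-\|x-x_i\|$, the same proof works for any $\gamma$-separated set, with non-convex losses. Taking $\alpha=1/2$ gives the lower bound in (2).

### 3.2 A low-information coupling

We next show what follows when $M(K,\gamma)$ is small. For $\gamma\in(0,1/2]$ put
$$b(\gamma)=\ln\big(M(K,\gamma)/\gamma\big).$$

**Lemma 3.2.** *For every finitely supported distribution $\mu$ on $K$ there is a pair $(\mathbf x,\mathbf y)$, with both marginals equal to $\mu$, such that*
$$I(\mathbf x;\mathbf y)\le b(\gamma)\qquad\text{and}\qquad\mathbb E\big\|\mathbf x-\mathbb E[\mathbf y\mid\mathbf x]\big\|\le2\gamma.$$

*Proof.* Let $M=M(K,\gamma)$ and $m=\lceil M/\gamma\rceil\ge2$. Fix $x_1,\dots,x_m\in K$, with repetitions allowed. We claim that there is a doubly stochastic matrix $P$ with zero diagonal such that
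$$\frac1m\sum_i\Big\|x_i-\sum_jP_{ij}x_j\Big\|\le2\gamma. \tag{3}$$

Given $g_1,\dots,g_m$ in the dual unit ball, draw an arc $i\to j$ whenever $i\ne j$ and $\langle g_i,x_i-x_j\rangle<\gamma$. An independent set of this graph satisfies (1), so it has at most $M$ vertices. By the Gallai–Milgram theorem, the vertices split into at most $M$ directed paths.

Join these paths into one cyclic permutation $\pi$. It has no fixed points, and all but at most $M$ of the pairs $(i,\pi(i))$ are arcs. Since $K$ has diameter at most 1,
$$\frac1m\sum_i\langle g_i,x_i-x_{\pi(i)}\rangle\le\gamma+\frac Mm\le2\gamma.$$
The expression $\frac1m\sum_{i,j}P_{ij}\langle g_i,x_i-x_j\rangle$ is bilinear in $P$ and $(g_i)$, and both range over compact convex sets. The minimax theorem now gives (3).

Draw $\mathbf x_1,\dots,\mathbf x_m$ independently from $\mu$, and let $\mathbf P$ be a matrix satisfying (3) for this sample. Pick a pair $(i,j)$ with probability $\mathbf P_{ij}/m$, and output $(\mathbf x,\mathbf y)=(\mathbf x_i,\mathbf x_j)$.

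Each of the two indices is uniform given the sample, so both marginals are $\mu$. The bound on the bias follows from (3) and Jensen's inequality. Finally, for all $u,v$,
$$\Pr[\mathbf x=u,\mathbf y=v]\le\frac1m\sum_{i\ne j}\Pr[\mathbf x_i=u,\mathbf x_j=v]=(m-1)\mu(u)\mu(v).$$
Hence $I(\mathbf x;\mathbf y)\le\ln(m-1)\le b(\gamma)$. $\square$

### 3.3 Convexity does not help much

Fix a finite set $X\subseteq K$. A *scheme* is a triple $(\mathbf W,\mathbf x,\mathbf z)$ of finitely valued random variables in which $\mathbf x$ is uniform on $X$ and $\mathbf z$ takes values in $X$. We view $\mathbf W$ as side information and $\mathbf z$ as an estimate of $\mathbf x$. A scheme has three parameters:
$$\text{cost}=I(\mathbf W;\mathbf x),\qquad\text{leakage}=I(\mathbf x;\mathbf z\mid\mathbf W),\qquad\text{bias}=\mathbb E\big\|\mathbf x-\mathbb E[\mathbf z\mid\mathbf W,\mathbf x]\big\|.$$

The main step divides the leakage by $r$ while increasing the other two parameters additively. Its use of the chain rule is borrowed from the "pinning" arguments of [Mon08, RT12].

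**Lemma 3.3.** *Let $r\ge1$ be an integer. From a scheme with cost $B$, leakage $a$ and bias $\delta$ one can obtain a scheme with cost at most $B+(r-1)b(\gamma)$, leakage at most $a/r$ and bias at most $\delta+2\gamma$.*

*Proof.* Denote the given scheme by $(\mathbf W_0,\mathbf y,\mathbf z)$. For $s=1,\dots,r$ do the following. Apply Lemma 3.2 to the conditional law of $\mathbf y$ given $\mathbf W_{s-1}$. Draw $\mathbf x_s$ as the first member of the resulting pair, conditioned on the second member being $\mathbf y$, using fresh randomness. Put $\mathbf W_s=(\mathbf W_{s-1},\mathbf x_s)$. By construction:

1. $(\mathbf W_{s-1},\mathbf x_s)$ has the same law as $(\mathbf W_{s-1},\mathbf y)$.
2. $I(\mathbf x_s;\mathbf y\mid\mathbf W_{s-1})\le b(\gamma)$ and $\mathbb E\|\mathbf x_s-\mathbb E[\mathbf y\mid\mathbf W_s]\|\le2\gamma$.
3. $\mathbf z$ is independent of $\mathbf W_r$ given $(\mathbf W_0,\mathbf y)$.

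The chain rule and property 3 give
$$\sum_{s=1}^rI(\mathbf x_s;\mathbf z\mid\mathbf W_{s-1})=I(\mathbf x_1,\dots,\mathbf x_r;\mathbf z\mid\mathbf W_0)\le I(\mathbf y;\mathbf z\mid\mathbf W_0)=a.$$
Choose an $s$ whose term is at most $a/r$. By property 1, $(\mathbf W_{s-1},\mathbf x_s,\mathbf z)$ is a scheme, and its leakage is at most $a/r$.

By properties 1 and 2, its cost is
$$I(\mathbf W_{s-1};\mathbf y)=B+\sum_{t<s}I(\mathbf x_t;\mathbf y\mid\mathbf W_{t-1})\le B+(r-1)b(\gamma).$$
Property 3 also gives
$$\mathbf x_s-\mathbb E[\mathbf z\mid\mathbf W_s]=\big(\mathbf x_s-\mathbb E[\mathbf y\mid\mathbf W_s]\big)+\mathbb E\big[\mathbf y-\mathbb E[\mathbf z\mid\mathbf W_0,\mathbf y]\;\big|\;\mathbf W_s\big].$$
The expected norms of the two terms are at most $2\gamma$ and $\delta$, respectively. $\square$

We can now prove the main lower bound.

**Theorem 3.4.** *Let $X\subseteq K$ be $\rho$-separated with $H=\ln|X|\ge3$, and let $h\ge1$ be an integer. Then*
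$$\ln M\Big(K,\frac{\rho}{16h}\Big)\ge\frac H{4h}\Big(\frac{\rho^2}{32H}\Big)^{1/h}-\ln\frac{16h}\rho. \tag{4}$$
*Consequently, for every $\epsilon\le\rho/(32h)$,*
$$n_{\rm cvx}(K,\epsilon)\ge\frac{\rho}{32h\epsilon}\left[\frac H{4h}\Big(\frac{\rho^2}{32H}\Big)^{1/h}-\ln\frac{32h}\rho\right]. \tag{5}$$

*Proof.* Put $\gamma=\rho/(16h)$ and $r=\lceil(32H/\rho^2)^{1/h}\rceil$. The scheme with constant $\mathbf W$ and $\mathbf z=\mathbf x$ has cost 0, leakage $H$ and bias 0. After $h$ applications of Lemma 3.3 we obtain a scheme $(\mathbf W,\mathbf x,\mathbf z)$ with
$$\text{cost}\le h\,b(\gamma)\,(32H/\rho^2)^{1/h},\qquad\text{leakage}\le\rho^2/32,\qquad\text{bias}\le\rho/8.$$

The means of two distributions on $K$ differ in norm by at most their total variation distance. By the inequalities of Pinsker and Jensen,
$$\mathbb E\big\|\mathbb E[\mathbf z\mid\mathbf W,\mathbf x]-\mathbb E[\mathbf z\mid\mathbf W]\big\|\le\sqrt{\tfrac12I(\mathbf x;\mathbf z\mid\mathbf W)}\le\rho/8.$$
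Hence $\mathbb E\|\mathbf x-\mathbb E[\mathbf z\mid\mathbf W]\|\le\rho/4$.

With probability at least $1/2$ this distance is less than $\rho/2$. In that case $\mathbf x$ is the unique point of $X$ closest to $\mathbb E[\mathbf z\mid\mathbf W]$. So $\mathbf x$ can be recovered from $\mathbf W$ with probability at least $1/2$, and Fano's inequality gives
$$I(\mathbf W;\mathbf x)\ge H/2-\ln2\ge H/4.$$
Comparing this with the bound on the cost proves (4).

Any two points of $X$ are $\gamma$-convexly independent. Thus $M=M(K,\gamma)\ge2$ and $\ln(M-1)\ge\ln M-\ln2$. Lemma 3.1 with $\alpha=\epsilon/\gamma$ now proves (5). $\square$

The choice $h=\lfloor\rho/(32\epsilon)\rfloor$ gives the bound stated in the introduction. The choice $h=\lceil\ln(32H/\rho^2)\rceil$ gives
$$n_{\rm cvx}\Big(K,\frac\rho{32h}\Big)\ge\frac H{4eh}-\ln\frac{32h}\rho.$$
Up to logarithmic factors in the accuracy and in the sample size, this is the lower bound in (2) for non-convex losses.

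### 3.4 Dependence on accuracy

For convex domains we can determine the whole learning curve up to logarithms. With independent uniform signs $\boldsymbol\sigma_i$, define
$$R_n=\max_{\|g_i\|_*\le1}\mathbb E\max_{x\in K}\frac1n\sum_{i\le n}\boldsymbol\sigma_i\langle g_i,x\rangle,\qquad\Gamma_n=\sup_{0<\rho\le1}\rho\cdot\min\Big\{1,\frac{H(K,\rho)}n\Big\}.$$
The main new part of the next theorem is the lower bound in terms of $\Gamma_n$. The upper bound applies the Bregman divergence argument of [CLY23] at several scales.

**Theorem 3.5.** *For every norm, every convex $K$ of diameter 1 and every $n\ge2$,*
$$c\Big(R_n+\frac{\Gamma_n}{\ln^2n}\Big)\le\mathcal E_n(K)\le C\big(R_n+\Gamma_n\ln n\big).$$

*Proof.* Taking all $g_i$ equal to a functional that norms a diameter of $K$ shows that $R_n\ge c/\sqrt n$.

*Lower bound by $R_n$.* List each of the maximizing vectors $g_i$ four times, obtaining $v_1,\dots,v_{4n}$. Draw uniform signs $\boldsymbol\tau_j$, and let $D$ pick the loss $-\boldsymbol\tau_j\langle v_j,\cdot\rangle$ for a uniformly random $j$. The average of four signs is symmetric and has expected absolute value $3/8$. By Jensen's inequality, $\mathbb E[\min_KF_D]\le-\frac38R_n$.

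Let $\hat{\mathbf x}$ be an empirical minimizer chosen by a fixed rule. It is independent of the signs of the unsampled indices, and at most $n$ indices are sampled. Therefore $\mathbb E[F_D(\hat{\mathbf x})]\ge-\frac14R_n$. It follows that $\mathcal E_n(K)\ge R_n/8$.

*Lower bound by $\Gamma_n$.* Fix $\rho$ and let $k=\min\{n,H(K,\rho)\}$. We must show that $\mathcal E_n(K)\ge c\rho k/(n\ln^2n)$. Since $\mathcal E_n(K)\ge c/\sqrt n$, we may assume that $n$ exceeds a large constant and that $\rho k\ge\sqrt n$. Then $\rho\ge n^{-1/2}$ and $k\ge\sqrt n$.

Take a $\rho$-separated set $X$ with $k\le\ln|X|\le n+1$. Put $h=\lceil\ln(64n^2)\rceil$ and $\gamma=\rho/(16h)$. By (4),
$$\ln\big(M(K,\gamma)-1\big)\ge\frac k{4eh}-\ln(32h\sqrt n)\ge\frac k{20h}.$$
Lemma 3.1 with $\alpha=k/(40hn)$ gives excess risk at least $\rho k/(640h^2n)$ with probability more than $1/2$.

*Upper bound.* Write $P$ and $P_n$ for the population and empirical averages over losses, and let $x^*$ minimize $F_D$ over $K$. By first-order optimality, there are subgradients $g_f\in\partial f(x^*)$ such that $\langle Pg,x-x^*\rangle\ge0$ on $K$. The function
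$$u_f(x)=f(x)-f(x^*)-\langle g_f,x-x^*\rangle$$
is 2-Lipschitz and takes values in $[0,2]$ on $K$. Let $\boldsymbol\Delta=\max_{x\in K}\langle Pg-P_ng,x-x^*\rangle$. Symmetrization gives $\mathbb E\boldsymbol\Delta\le2R_n$. Every empirical minimizer $\hat x$ satisfies
$$P_nu(\hat x)+\langle Pg,\hat x-x^*\rangle\le\boldsymbol\Delta, \tag{6}$$
and both terms on the left are nonnegative.

Let $J=\lceil\log_2n\rceil$. For $\rho\in\{1,\frac12,\dots,2^{-J}\}$ take a maximal $\rho$-separated set $N_\rho\subseteq K$ and put
$$\boldsymbol\xi_\rho=\max_{v\in N_\rho}\big(P[u(v)\ge4\rho]-2P_n[u(v)\ge4\rho]\big).$$
An event with probability $p$ and empirical frequency $\hat{\mathbf p}$ satisfies $\mathbb E\,e^{n(p-2\hat{\mathbf p})/2}\le e^{np(1/e-1/2)}\le1$. Hence $\mathbb E\boldsymbol\xi_\rho\le\min\{1,2H(K,\rho)/n\}$.

Passing from $x\in K$ to its nearest point in $N_\rho$ gives
$$P[u(x)\ge6\rho]\le2P_n[u(x)\ge2\rho]+\boldsymbol\xi_\rho.$$
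For $t\in[0,2]$ we have $t\le6/n+6\sum_\rho\rho\mathbf 1_{\{t\ge6\rho\}}$ and $\sum_\rho\rho\mathbf 1_{\{t\ge2\rho\}}\le t$. Thus, for all $x\in K$,
$$Pu(x)\le12P_nu(x)+6/n+6\sum_\rho\rho\,\boldsymbol\xi_\rho.$$
The excess risk of $\hat x$ equals $Pu(\hat x)+\langle Pg,\hat x-x^*\rangle$. Using (6), we conclude that $\mathcal E_n(K)\le24R_n+6/n+12(J+1)\Gamma_n$. $\square$

## 4 Domains on Which Convexity Helps

We now show that the loss in the exponent of Thm. 3.4 is unavoidable. We first prove that $M(K,\gamma)$ also bounds the sample complexity from above. We then construct sets for which $\ln M$ is much smaller than the entropy.

### 4.1 The basic construction is the only obstruction

**Theorem 4.1.** *For every $K$ and $\gamma\in(0,1/2]$,*
$$\mathcal E_n(K)\le8\gamma+2\sqrt{2b(\gamma)/n}.$$
*In particular, $n_{\rm cvx}(K,\epsilon)\le\lceil128\,b(\epsilon/32)/\epsilon^2\rceil$ for $\epsilon\in(0,1]$.*

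*Proof.* Subtracting constants, we may assume that all losses vanish at a fixed point of $K$. Then $|f|\le1$ on $K$. By symmetrization, it suffices to show that for fixed convex losses $f^1,\dots,f^n$,
$$\mathbb E\max_{x\in K}\frac1n\sum_i\boldsymbol\sigma_if^i(x)\le4\gamma+\sqrt{2b(\gamma)/n}.$$

Let $\mathbf x$ be a maximizer, chosen as a function of $\boldsymbol\sigma$. Given $\mathbf x$, draw $\mathbf y$ according to Lemma 3.2, using fresh randomness. By convexity and the Lipschitz condition,
$$f^i(\mathbf x)\le\mathbb E[f^i(\mathbf y)\mid\boldsymbol\sigma]+\big\|\mathbf x-\mathbb E[\mathbf y\mid\mathbf x]\big\|.$$
Multiply by $1+\boldsymbol\sigma_i\in\{0,2\}$ and take expectations. The terms $\mathbb Ef^i(\mathbf x)$ and $\mathbb Ef^i(\mathbf y)$ cancel because the two marginals are equal. This leaves
$$\mathbb E\,\frac1n\sum_i\boldsymbol\sigma_if^i(\mathbf x)\le\mathbb E\,\frac1n\sum_i\boldsymbol\sigma_if^i(\mathbf y)+4\gamma.$$
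Since $I(\boldsymbol\sigma;\mathbf y)\le I(\mathbf x;\mathbf y)\le b(\gamma)$, the information bound with $s^2=1/n$ proves the first claim. The second follows from Markov's inequality. $\square$

### 4.2 The construction

Fix integers $L\ge18$ and $r\ge24L^2$. We use a length $T$ and thresholds $t_1>\dots>t_L$, chosen in one of two ways:

- *Finite case:* $T=r^{L+1}$ and $t_k=T/r^k$.
- *Convex case:* $T=r^{2^L}$ and $t_k=T/r^{2^k-1}$.

In both cases $t_1=T/r$, $t_L=r$ and $t_{k+1}\le t_k/r$.

Let $q$ be a prime with $T^2\le\ln q\le T^2+1$, and let $U=\{1,\dots,T\}\times\mathbb Z_q$. A *word* is a subset of $U$ with exactly one element in each of the $T$ positions. A *test* is any subset of $U$ of size at most $T$. We use the $\ell_\infty$ norm with one coordinate for each test $y$, and map a word $w$ to the vector
$$\Phi(w)_y=\frac1L\,\big|\{k:|w\cap y|\ge t_k\}\big|\in[0,1].$$
In the finite case $K$ is the set of all vectors $\Phi(w)$. In the convex case $K$ is their convex hull.

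Shrinking an intersection by a factor of $r$ changes a coordinate by at most $1/L$. A small random part of a word therefore certifies nearly the full value of a nonnegative functional. Two convexly independent points cannot share such a certificate. This counting is modeled on the "own subset" argument for cover-free families [EFF85].

**Lemma 4.2.** *In both cases, $H(K,1)\ge T^3/4$ and $\ln M(K,9/L)\le CL^2T^3/r$.*

*Proof.* At most $2^Tq^{T/2}$ words differ from a given word in at most $T/2$ positions. A greedy choice thus gives at least $q^{T/2}2^{-T}\ge e^{T^3/4}$ words, any two of which differ in more than $T/2$ positions. For two such words, the test $y=w\setminus w'$ has $\Phi(w)_y=1$ and $\Phi(w')_y=0$. This proves the first claim.

Every point of $K$ equals $\mathbb E_{\mathbf w\sim\mu}\Phi(\mathbf w)$ for an *admissible* $\mu$. This means a point mass in the finite case and any distribution on words in the convex case. For a distribution $\beta$ on tests, put $G_\beta(w)=\mathbb E_{\mathbf y\sim\beta}\Phi(w)_{\mathbf y}$.

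We will construct families $\Psi^-$ and $\Psi^+$ of functions on words, with $\ln|\Psi^\pm|\le CL^2T^3/r$, that have the following property. For every admissible $\mu$ and every $\beta$, there are $\psi^\pm\in\Psi^\pm$ such that
$$\psi^-\le G_\beta\le\psi^+\text{ on all words},\qquad\mathbb E_\mu[G_\beta-\psi^-]\le\frac5L,\qquad\mathbb E_\mu[\psi^+-G_\beta]\le\frac3L. \tag{7}$$

*Property (7) suffices.* Let $x_i,g_i$ satisfy (1) with $\gamma=9/L$, and let $\mu_i$ represent $x_i$. Since $\|g_i\|_1\le1$, we can write $\langle g_i,\Phi(\cdot)\rangle=G_{\beta_i}-G_{\beta_i'}$, placing any spare mass on the empty test.

Let $\psi_i$ be the lower function for $(\mu_i,\beta_i)$ minus the upper function for $(\mu_i,\beta'_i)$. Then $\psi_i\le\langle g_i,\Phi(\cdot)\rangle$ and $\mathbb E_{\mu_i}\psi_i\ge\langle g_i,x_i\rangle-8/L$. If $\psi_i=\psi_j$ for some $i\ne j$, then
$$\langle g_i,x_j\rangle\ge\mathbb E_{\mu_j}\psi_j\ge\langle g_j,x_j\rangle-8/L,$$
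and the same holds with $i$ and $j$ exchanged. Adding the two inequalities gives
$$\langle g_i,x_i-x_j\rangle+\langle g_j,x_j-x_i\rangle\le16/L,$$
which contradicts (1). Hence $M(K,9/L)\le|\Psi^-||\Psi^+|$.

*A sampling fact.* We use Maurey's empirical method [Pis81]. Consider $N_1$ functions with values in $[0,1]$ that depend on $w$ only through a common label with at most $N_2$ values. By Hoeffding's inequality and a union bound over labels, every convex combination is uniformly within $1/L$ of an average of $\lceil L^2\ln(2N_2)\rceil$ of these functions. Their convex hull therefore has a $1/L$-net of log-size at most $\lceil L^2\ln(2N_2)\rceil\ln N_1$.

*Upper functions.* Consider the fewer than $q^2$ hash functions
$$\chi(a)=((ua+v)\bmod q)\bmod LT,\qquad u,v\in\mathbb Z_q,\ u\ne0.$$
Under a random $\chi$, two distinct inputs collide with probability at most $1/(LT)$ [CW79]. Apply $\chi$ to the second coordinate of $U$.

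The resulting map is injective on every word, so $|\chi(w)\cap\chi(y)|\ge|w\cap y|$. Equality holds unless some element of $y\setminus w$ collides with the element of $w$ in the same position. This has probability at most $1/L$.

Define $G_\beta^\chi$ by replacing $|w\cap y|$ with $|\chi(w)\cap\chi(y)|$ in the definition of $G_\beta$. Then $G_\beta^\chi\ge G_\beta$, and for some $\chi$ we have $\mathbb E_\mu[G_\beta^\chi-G_\beta]\le1/L$.

For each $\chi$, the sampling fact applies with label $\chi(w)$, $N_2=(LT)^T$ and $N_1\le(LT^2+1)^T$. Let $\Psi^+$ consist of all the resulting net functions, each increased by $1/L$. This family satisfies its part of (7). Since $r\le\sqrt T$ and $L\le T$,
$$\ln|\Psi^+|\le2\ln q+CL^2T^2\ln^2T=O(L^2T^3/r).$$

*Lower functions.* Let $\mathbf w\sim\mu$ and $\mathbf y\sim\beta$ be independent. For each $k<L$ there is a set $\Omega_k\subseteq U$ with
$$\Pr\big[|(\mathbf w\cap\mathbf y)\setminus\Omega_k|>t_k/2\big]\le\frac1L\qquad\text{and}\qquad|\Omega_k|\,\frac{t_{k+1}}{t_k}\le\frac{2LT}r. \tag{8}$$

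In the finite case, take $\Omega_k$ to be the word on which $\mu$ is supported. In the convex case, take
$$\Omega_k=\{u\in U:\Pr[u\in\mathbf y]\ge t_k/(2LT)\}.$$
Then $\mathbb E|(\mathbf w\cap\mathbf y)\setminus\Omega_k|\le t_k/(2L)$, and Markov's inequality gives the first part of (8). The second part follows from $|\Omega_k|\le2LT^2/t_k$ and $t_{k+1}/t_k^2=1/(rT)$.

For each $k<L$, select every element of $\Omega_k$ independently with probability $4t_{k+1}/t_k$. Let $\mathbf A$ be the set of all selected elements. By (8), $\mathbb E|\mathbf A|\le8L^2T/r$.

Suppose that $|w\cap y\cap\Omega_k|\ge t_k/2$. Then $|w\cap y\cap\mathbf A|$ is at least a binomial variable with mean at least $2t_{k+1}\ge2r$. By the Chernoff bound, it is less than $t_{k+1}$ with probability at most $e^{-r/4}\le1/(3L)$. Applying Markov's inequality twice, we find a set $A$ with $|A|\le24L^2T/r\le T$ and
$$\frac1L\sum_{k<L}\Pr\big[|\mathbf w\cap\mathbf y\cap\Omega_k|\ge t_k/2,\ \ |\mathbf w\cap\mathbf y\cap A|<t_{k+1}\big]\le\frac1L.$$

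Put $G_\beta^A(w)=\mathbb E\,\Phi(w)_{\mathbf y\cap A}$, so that $G_\beta^A\le G_\beta$. The last display and (8) give
$$\begin{aligned}
\mathbb E_\mu G_\beta^A&\ge\frac1L\sum_{k<L}\Pr\big[|\mathbf w\cap\mathbf y\cap A|\ge t_{k+1}\big]\\
&\ge\frac1L\sum_{k<L}\Pr\big[|\mathbf w\cap\mathbf y|\ge t_k\big]-\frac2L\;\ge\;\mathbb E_\mu G_\beta-\frac3L.
\end{aligned}$$

For each $A\subseteq U$ of size at most $24L^2T/r$, the sampling fact applies with label $w\cap A$ and $N_1,N_2\le2^T$. Let $\Psi^-$ consist of all the resulting net functions, each decreased by $1/L$. This family satisfies its part of (7), and
$$\ln|\Psi^-|\le\frac{24L^2T}r\ln(Tq+1)+CL^2T^2=O(L^2T^3/r).\qquad\square$$

The separation follows.

**Theorem 4.3.** *For every $\epsilon\in(0,1/2]$ there are sets $K$ of diameter 1 in $\ell_\infty^d$, with $H=H(K,1)$ arbitrarily large, such that*
$$n_{\rm lip}(K,1/2)\ge H-1\qquad\text{and}\qquad n_{\rm cvx}(K,\epsilon)\le C\epsilon^{-4}H^{1-\kappa}.$$
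*The sets can be taken finite with $\kappa=\epsilon/900$, or convex polytopes with $\kappa=2^{-300/\epsilon}$.*

*Proof.* The first inequality is (2). For the second, take $L=\lceil288/\epsilon\rceil$, so that $9/L\le\epsilon/32$, and take any $r\ge24L^2$. Thm. 4.1 and Lemma 4.2 give $n_{\rm cvx}(K,\epsilon)\le C\epsilon^{-4}T^3/r$.

We have $r=(T^3)^{1/(3L+3)}$ in the finite case and $r=(T^3)^{2^{-L}/3}$ in the convex case. In each case the exponent is at least the stated $\kappa$. Since $T^3\le4H$, the bound follows. Finally, $H$ tends to infinity with $r$. $\square$

**Remark 4.4.** The lower bound of Thm. 3.5 must lose an unbounded factor. In the convex case take $r=24L^4$ and $n=\lfloor T^3/4\rfloor$. Then $\Gamma_n=1$, whereas Thm. 4.1 with $\gamma=9/L$ gives $\mathcal E_n(K)=O(1/L)=O(1/\ln\ln n)$.

## 5 Discussion

Feldman's lower bound extends to every domain and every norm, with metric entropy in place of the dimension, at the price of logarithmic factors. Lemma 3.1 and Thm. 4.1 show that his construction is essentially the only way for ERM to fail at a fixed accuracy. The stronger statement that convexity never helps does not extend. At accuracy $\epsilon$, the largest possible saving over arbitrary feasible sets is a factor $H^{\Theta(\epsilon)}$.

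For convex domains we have placed the exponent of the saving between $2^{-O(1/\epsilon)}$ and $O(\epsilon)$, and closing this gap remains open. The proof of Thm. 3.4 does not use convexity of $K$, and the finite example shows that any improvement must.

Our lower bounds, like those of [Fel16], produce one bad empirical minimizer among possibly many. It would be interesting to know in which geometries they can be made to hold for all empirical minimizers, as in the Euclidean result of [BL26].
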